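\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Double Robustness and Asymptotic Normality in Staggered Difference-in-Differences with Time-Varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In staggered difference-in-differences with time-varying covariates, average treatment effects on the treated can be estimated by augmented inverse probability weighting (AIPW) or augmented inverse variance weighting (AIVW). Deng and Kang (2026) showed that both estimators are doubly robust and asymptotically normal, for group-period effects and for their aggregates. We give a short proof. The weights balance exactly under the fitted propensity score, whether or not it is correct. This yields one identity that contains identification, double robustness, and the second-order remainder. A bound on a finite maximum controls the sampling error, so neither the delta method nor a preservation theorem for Glivenko--Cantelli or Donsker classes is needed. The proof also shows that the variance model needs no convergence rate when the other two models are correct.
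\end{abstract}

\section{Introduction}

Difference-in-differences (DiD) recovers the untreated trend of treated units from units that are still untreated. When adoption is staggered, there is one average treatment effect on the treated (ATT) for each adoption group and period, and these are summarized by weighted averages \citep{callaway2021}. Doubly robust estimators were developed by \citet{santanna2020} and \citet{callaway2021}, and with time-varying covariates by \citet{caetano2024}. \citet{marcus2021} and \citet{bellego2023} assemble long-run effects from one-period comparisons.

Our subject is the work of \citet{deng2026}, who impose parallel trends one period at a time, given the covariates of that period. Their AIVW estimator pools the not-yet-treated groups with weights that depend on a fitted propensity score and a fitted conditional variance; AIPW is the case of constant variance. Their main result is that these estimators are doubly robust and asymptotically normal with explicit influence functions (their Theorems 2 and 3). It is accompanied by an identification formula and a normal limit under misspecification (their Theorems 1 and 4).

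The usual proof of such a result identifies the estimand and then splits the estimation error into a sample mean, a bias term, and an empirical process term \citep{kennedy2022}. The bias is a product of a regression error and an error in the weights \citep{rotnitzky2021}, and the latter must be traced back to the models from which the weights are built. The empirical process term is controlled by showing that the summand inherits the Glivenko--Cantelli or Donsker property from the working models, which is the route indicated by \citet{deng2026}. The preservation theorems behind this step are its deepest part: their standard proofs use a random entropy characterization \citep{vdvw2000} and Gaussian comparison \citep[Theorem 2.10.6]{vdvw1996}. Aggregates are usually treated by the delta method.

We shorten both halves of this argument. For the bias, we never compare the fitted weights with the true weights. We use only that they have mean zero under the fitted propensity score. Reading bias as imbalance is familiar from \citet{hirshberg2021}, and the resulting product form is an instance of the mixed bias phenomenon. For the empirical process term, we combine two devices from learning theory. One is the finite set of fits obtained from a doubled sample \citep{sachs2023}; see also \citet{syrgkanis2017} and \citet{steinke2020}. The other is the sign-by-sign contraction argument of \citet{meir2003}, in the vector form of \citet{maurer2016}. Both are proved here in the form we need.

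The estimators and the four theorems are due to Deng and Kang. This paper contributes the following simplifications. (i) One identity, proved by a telescoping sum and a conditional expectation, gives identification and every bias bound. (ii) All five kinds of ATT are treated as one ratio, with no delta method. (iii) One inequality replaces both preservation theorems, with no entropy, Gaussian comparison, or measurability condition on the classes. (iv) The hypotheses become weaker at no cost: the correct model may change from period to period, and the three $o_p(n^{-1/4})$ rates reduce to a product rate that does not involve the variance model.

Section \ref{sec2} sets out the estimands and assumptions. Section \ref{sec3} gives the estimators and the theorems, and Section \ref{sec4} discusses their scope. Complete proofs follow in Supplementary Material A.

\section{Causal difference-in-differences} \label{sec2}

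\subsection{Average treatment effects on the treated}

Periods are $t=0,\ldots,T$, with $T$ fixed. The adoption period is $G\in\{1,\ldots,T,\infty\}$, where $\infty$ means never; sums over groups include $\infty$. Let $Y_t(g)$ and $X_t(g)$ be the outcome and covariates under adoption in period $g$, with $E|Y_t(g)|<\infty$. We write $\Delta Y_t=Y_t-Y_{t-1}$, and likewise for potential outcomes. The data are independent copies $O_1,\ldots,O_n$ of $O=(G,X_0,Y_0,\ldots,X_T,Y_T)$.

The sample mean is $\PP_n$, and $\PP$ integrates over $O$ with any fitted function held fixed. For vectors, $|\cdot|$ is the maximum norm, and $\|h\|_r=(\PP|h|^r)^{1/r}$.

For a cell $(g,t)$ with $1\le g\le t\le T$, let $\tau_{g,t}=E\{Y_t(g)-Y_t(\infty)\mid G=g\}$. For any nonempty set $\cS$ of cells, let
\[
N=\sum_{(g,t)\in\cS}I(G=g),\qquad
\tau_\cS=\frac{1}{\PP N}\sum_{(g,t)\in\cS}P(G=g)\,\tau_{g,t}.
\]
A single cell gives the group-period ATT. Fixing $g$, $t$, or $t-g$ gives the groupwise, periodwise, or dynamic ATT, and taking all cells gives the overall ATT. From now on $\cS$ is fixed and arbitrary.

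\subsection{Identification}

The five assumptions of \citet{deng2026} are in force throughout. Each holds almost surely, for all groups and periods.

\begin{assumption}[No anticipation] \label{ass1}
If $t<g$, then $Y_t(g)=Y_t(\infty)$.
\end{assumption}

\begin{assumption}[Covariate exogeneity] \label{ass2}
$X_t(g)=X_t(\infty)$.
\end{assumption}

\begin{assumption}[Parallel trends] \label{ass3}
For $t\ge1$, $E\{\Delta Y_t(\infty)\mid X_t(\infty),G=g\}$ does not depend on $g$.
\end{assumption}

\begin{assumption}[Positivity] \label{ass4}
$P\{G=g\mid X_t(\infty)\}$ exceeds a positive constant.
\end{assumption}

\begin{assumption}[Consistency] \label{ass5}
$(X_t,Y_t)=(X_t(G),Y_t(G))$.
\end{assumption}

Define the following functions of $X_k$, whose argument we suppress:
\begin{gather*}
\delta_k=E(\Delta Y_k\mid X_k,G=\infty),\qquad \pi_{l,k}=P(G=l\mid X_k),\\
\sigma^2_{l,k}=\var(\Delta Y_k\mid X_k,G=l).
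\end{gather*}
Write $\pi_k=(\pi_{l,k})_l$. Assumptions \ref{ass2} and \ref{ass5} give $X_k=X_k(\infty)$, and positivity makes $\delta_k$ well defined in every group. Parallel trends therefore reads
\begin{equation}\label{eq:pt}
E\{\Delta Y_k(\infty)\mid X_k,G\}=\delta_k .
\end{equation}

\begin{theorem}\label{thm1}
For every cell, $\tau_{g,t}=E(Y_t-Y_{g-1}\mid G=g)-\sum_{k=g}^tE(\delta_k\mid G=g)$.
\end{theorem}

Supplementary Material A.1 obtains this as a special case of the bias identity.

\section{Estimation} \label{sec3}

\subsection{The AIVW and AIPW estimators}

Let $\eta=(d,p,v)$ denote working models for $(\delta,\pi,\sigma^2)$. For $k=1,\ldots,T$, its coordinates are the functions $d_k$, $p_{l,k}$ (all $l$), and $v_{l,k}$ ($l>k$) of $X_k$. For $g\le k$, give group $l$ the weight
\[
a_{g,k}(l)=I(l=g)-I(l>k)\,\frac{p_{g,k}/v_{l,k}}{\sum_{s>k}p_{s,k}/v_{s,k}} .
\]
Whatever $p$ and $v$ are, these weights balance:
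\begin{equation}\label{eq:bal}
\sum_l p_{l,k}\,a_{g,k}(l)=p_{g,k}-p_{g,k}=0 .
\end{equation}
Given fitted models $\widehat\eta=(\widehat\delta,\widehat\pi,\widehat\sigma^2)$, measurable jointly in the sample and their argument, set
\[
\psi_{g,t}(\eta)=\sum_{k=g}^t a_{g,k}(G)(\Delta Y_k-d_k),\qquad
\widehat\tau_\cS=\frac{1}{\PP_nN}\sum_{(g,t)\in\cS}\PP_n\psi_{g,t}(\widehat\eta).
\]
The fraction in $a_{g,k}(l)$ is the working version of $(\pi_{g,k}/\pi_{l,k})W_{l,k}$ in the notation of \citet{deng2026}. Thus $\widehat\tau_\cS$ is their AIVW estimator, and $\widehat\sigma^2\equiv1$ gives their AIPW estimator. We ignore the event that a group is absent from the sample, whose probability tends to zero. The estimation error is exactly
\begin{equation}\label{eq:err}
\widehat\tau_\cS-\tau_\cS=\frac{\PP_nm_{\widehat\eta}}{\PP_nN},
\qquad\text{where}\quad m_\eta=\sum_{(g,t)\in\cS}\psi_{g,t}(\eta)-N\tau_\cS .
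\end{equation}

\subsection{Asymptotic properties of the estimators}

\citet[Section 3.2]{deng2026} work with bounded outcomes and fits, and with a summand that is Lipschitz in the nuisance functions. We make these standing conditions explicit and assume them in Theorems \ref{thm2}--\ref{thm4}.

\begin{assumption}[Boundedness] \label{ass6}
For a constant $C$, we have $|Y_t|\le C$, and the fitted models and any limits of them satisfy
\[
|d_k|\le C,\qquad 0\le p_{l,k}\le1,\qquad \sum_{s>k}p_{s,k}\ge 1/C,\qquad 1/C\le v_{l,k}\le C .
\]
\end{assumption}

Remark \ref{rmk1} shows that the lower bounds cannot be dropped. We say that a model lies in a class $\cF$ if each of its coordinates does; $\cF$ does not depend on $n$ or on the data.

\begin{theorem}\label{thm2}
Let $\widehat\eta$ lie in a Glivenko--Cantelli class. If, for each $k$, either $\|\widehat\delta_k-\delta_k\|_1=o_p(1)$ or $\|\widehat\pi_k-\pi_k\|_1=o_p(1)$, then $\widehat\tau_\cS\xrightarrow{p}\tau_\cS$.
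\end{theorem}

For the limit distribution, let $\bar\eta=(\bar\delta,\bar\pi,\bar\sigma^2)$ be a nonrandom limit of $\widehat\eta$, and put
\begin{equation}\label{eq:if}
\varphi_\cS=\frac{m_{\bar\eta}}{\PP N}
=\frac{\sum_{(g,t)\in\cS}\{\psi_{g,t}(\bar\eta)-I(G=g)\tau_\cS\}}{\sum_{(g,t)\in\cS}P(G=g)} .
\end{equation}
Its estimate $\widehat\varphi_\cS$ uses $\widehat\eta$, $\widehat\tau_\cS$, and $\PP_nN$.

\begin{theorem}\label{thm3}
Let $\widehat\eta$ and $\bar\eta=(\delta,\pi,\bar\sigma^2)$ lie in a Donsker class. If $\|\widehat\eta-\bar\eta\|_2=o_p(1)$ and
\[
\sum_{k=1}^T\|\widehat\delta_k-\delta_k\|_2\,\|\widehat\pi_k-\pi_k\|_2=o_p(n^{-1/2}),
\]
then $\widehat\tau_\cS-\tau_\cS=\PP_n\varphi_\cS+o_p(n^{-1/2})$ and
$\sqrt n(\widehat\tau_\cS-\tau_\cS)\xrightarrow{d}\mathcal N(0,\PP\varphi_\cS^2)$. Moreover, $\PP_n\widehat\varphi_\cS^2\xrightarrow{p}\PP\varphi_\cS^2$.
\end{theorem}

Theorem 3 of \citet{deng2026} is the case in which $\bar\sigma^2=\sigma^2$ and all three errors are $o_p(n^{-1/4})$. Then $\psi_{g,t}(\bar\eta)$ is their $P(G=g)\phi_{g,t}$, and \eqref{eq:if} gives each of their five influence functions.

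Under misspecification, the fitted models are assumed to have an influence function in $L_2$. This is a vector-valued $\zeta\in L_2(P\otimes P)$ with $E\zeta(O,\cdot)=0$ and
\begin{equation}\label{eq:lin}
\Big\|\widehat\eta-\bar\eta-\frac1n\sum_{i=1}^n\zeta(O_i,\cdot)\Big\|_2=o_p(n^{-1/2}).
\end{equation}
Let $\nabla m_{\bar\eta}$ be the ordinary gradient of $m_\eta$ in the values of the working models, evaluated at $\bar\eta$. The derivative along $\zeta$ that Deng and Kang add to the influence function is
\[
\dot\phi_\cS(o)=\PP\{\nabla m_{\bar\eta}^{\top}\zeta(o,\cdot)\}/\PP N .
\]

\begin{theorem}\label{thm4}
Let $\widehat\eta$ and $\bar\eta$ lie in a Donsker class and satisfy \eqref{eq:lin}. If, for each $k$, either $\bar\delta_k=\delta_k$ or $\bar\pi_k=\pi_k$, then
$\sqrt n(\widehat\tau_\cS-\tau_\cS)\xrightarrow{d}\mathcal N\big(0,\PP(\varphi_\cS+\dot\phi_\cS)^2\big)$.
\end{theorem}

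Supplementary Material A.2--A.4 proves these three theorems.

\begin{remark}\label{rmk1}
Theorem \ref{thm2} is false without either of the two positive lower bounds in Assumption \ref{ass6}. Let $T=2$, let $G$ be uniform on $\{1,2,\infty\}$, let $X_t\equiv X$ be uniform on $[0,1]$, and let $Y_t(g)=Y_t$ be a simple symmetric random walk from zero, all independent. Then $\tau_{1,1}=0$. Take $\widehat\delta=\delta=0$.

If $\widehat\pi_{2,1}=\widehat\pi_{\infty,1}=1/n$, $\widehat\pi_{1,1}=1-2/n$, and $\widehat\sigma^2\equiv1$, then $\widehat\tau_{1,1}$ is of order $\sqrt n$.

Now take $\widehat\pi=\pi$, $\widehat\sigma^2_{\infty,1}=1/n$, and $\widehat\sigma^2_{2,1}=(1+I_B)/n$, where $B=\{X_i:G_i=2,\ \Delta Y_{1i}=1\}$. Controls in $B$ have weight $-1/3$ and the others $-1/2$, so $\widehat\tau_{1,1}\to1/12$. Yet $\{(1+I_B)/j:\ j\ge1,\ \#B\le j\}$ is Glivenko--Cantelli, because $|\PP_n-\PP|\le1/n$ on it almost surely.
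\end{remark}

\subsection{The general balanced class}

The bias identity uses two properties of the weights: \eqref{eq:bal}, and $a_{g,k}(l)=I(l=g)$ for $l\le k$. Both hold for
\[
a_{g,k}(l)=I(l=g)-I(l>k)\,p_{g,k}w_{l,k}/p_{l,k}
\]
whenever the functions $w_{l,k}$ of $X_k$ sum to one over $l>k$. If $|w_{l,k}|\le C$ and $p_{l,k}\ge1/C$ for $l>k$, the proofs apply unchanged with $w$ in place of $v$. This covers the wider class in Section 3.3 of \citet{deng2026}.

\section{Discussion} \label{sec4}

The proof explains the limited role of the variance model. It selects one set of balancing weights among many, so it affects the limiting variance, but its estimation error is never a factor in the bias.

The supplementary proofs of \citet{deng2026} were not available to us. Our comparison is with the route indicated in their main text and with the standard arguments cited in the introduction. We do not revisit their remarks on semiparametric efficiency, which concern different or more restrictive models.

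\section*{Supplementary Material A: Proofs}

\subsection*{A.1 The bias identity and Theorem \ref{thm1}}

\begin{lemma}\label{lem1}
For any working models with integrable $d$, bounded $p$, and bounded weights,
\[
\PP\psi_{g,t}(\eta)-P(G=g)\tau_{g,t}
=\sum_{k=g}^t\sum_l\PP\big\{a_{g,k}(l)\,(\pi_{l,k}-p_{l,k})(\delta_k-d_k)\big\}.
\]
\end{lemma}

\begin{proof}
If $G\le k$, then $a_{g,k}(G)=I(G=g)$. If $G>k$, then $\Delta Y_k=\Delta Y_k(\infty)$ by Assumptions \ref{ass1} and \ref{ass5}. In both cases,
\[
a_{g,k}(G)\{\Delta Y_k-\Delta Y_k(\infty)\}=I(G=g)\{\Delta Y_k(g)-\Delta Y_k(\infty)\}.
\]
Summing over $k$ and using $Y_{g-1}(g)=Y_{g-1}(\infty)$ gives
\[
\psi_{g,t}(\eta)=I(G=g)\{Y_t(g)-Y_t(\infty)\}+\sum_{k=g}^ta_{g,k}(G)\{\Delta Y_k(\infty)-d_k\}.
\]
The first term has mean $P(G=g)\tau_{g,t}$. By \eqref{eq:pt}, the $k$th summand has conditional mean $(\delta_k-d_k)\sum_l\pi_{l,k}a_{g,k}(l)$ given $X_k$. By \eqref{eq:bal}, we may replace $\pi_{l,k}$ in this sum by $\pi_{l,k}-p_{l,k}$.
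\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
In Lemma \ref{lem1}, take $d=\delta$, $p_{l,k}=I(l=\infty)$, and $v\equiv1$. The right side vanishes, and $\psi_{g,t}(\eta)=I(G=g)(Y_t-Y_{g-1}-\sum_{k=g}^t\delta_k)$.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm2}}

The constraints in Assumption \ref{ass6} define a compact convex set $K\subset\mathbb R^q$ of values of $\eta$, where $q$ is the number of its coordinates. We have $m_\eta(o)=m(o,\eta(o))$, where $m(o,\cdot)$ is a rational function with bounded coefficients whose denominators are bounded away from zero on $K$. Hence the weights, $m(o,\cdot)$, and its first two derivatives are bounded on $K$, uniformly in $o$. Summing Lemma \ref{lem1} over $\cS$ gives, for a constant $C'$,
\begin{equation}\label{eq:bias}
|\PP m_\eta|\le C'\sum_{k=1}^T\PP\big(|p_k-\pi_k|\,|d_k-\delta_k|\big).
\end{equation}
The sampling error is handled by the following lemma, proved in A.5.

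\begin{lemma}\label{lem2}
Let $K\subset\mathbb R^q$ be compact. Let $m(o,u)$ be any bounded measurable function with $|m(o,u)-m(o,u')|\le L|u-u'|$ for $u,u'\in K$, and write $m_\eta(o)=m(o,\eta(o))$. Let $\widehat\eta$ be $K$-valued and lie in $\cF$.
\begin{enumerate}
\item[(a)] If $\cF$ is Glivenko--Cantelli, then $(\PP_n-\PP)m_{\widehat\eta}=o_p(1)$.
\item[(b)] If $\cF$ is Donsker and $\|\widehat\eta-\bar\eta\|_2=o_p(1)$ for a fixed $K$-valued $\bar\eta$ lying in $\cF$, then $(\PP_n-\PP)(m_{\widehat\eta}-m_{\bar\eta})=o_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
In each term of \eqref{eq:bias} at $\eta=\widehat\eta$, one factor is $o_p(1)$ in $L_1$ and the other is bounded. So $\PP m_{\widehat\eta}=o_p(1)$, and Lemma \ref{lem2}(a) gives $\PP_nm_{\widehat\eta}=o_p(1)$. Since $\PP_nN\to\PP N>0$, the claim follows from \eqref{eq:err}.
\end{proof}

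\subsection*{A.3 Proof of Theorem \ref{thm3}}

By \eqref{eq:bias}, $\PP m_{\bar\eta}=0$. Lemma \ref{lem2}(b) therefore says that
\begin{equation}\label{eq:exp}
\PP_nm_{\widehat\eta}=\PP_nm_{\bar\eta}+\PP m_{\widehat\eta}+o_p(n^{-1/2}).
\end{equation}
By \eqref{eq:bias} and the Cauchy--Schwarz inequality, $\PP m_{\widehat\eta}=o_p(n^{-1/2})$. The expansion and the normal limit now follow from \eqref{eq:err}, the central limit theorem, and Slutsky's lemma.

For the variance, $m^2$ is also bounded and Lipschitz, and Donsker classes are Glivenko--Cantelli. Lemma \ref{lem2}(a) gives $\PP_nm_{\widehat\eta}^2=\PP m_{\widehat\eta}^2+o_p(1)=\PP m_{\bar\eta}^2+o_p(1)$. This suffices, because $\widehat\varphi_\cS=m_{\widehat\eta}/\PP N+o_p(1)$ uniformly in $o$. \qed

\subsection*{A.4 Proof of Theorem \ref{thm4}}

The average in \eqref{eq:lin} has expected squared norm $O(1/n)$, so $\|\widehat\eta-\bar\eta\|_2=O_p(n^{-1/2})$. Again $\PP m_{\bar\eta}=0$ by \eqref{eq:bias}, and \eqref{eq:exp} holds. Taylor's theorem on $K$, followed by \eqref{eq:lin}, gives
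\[
\PP m_{\widehat\eta}=\PP\{\nabla m_{\bar\eta}^\top(\widehat\eta-\bar\eta)\}+O(\|\widehat\eta-\bar\eta\|_2^2)
=(\PP N)\,\PP_n\dot\phi_\cS+o_p(n^{-1/2}).
\]
The gradient is bounded, so $\dot\phi_\cS$ has mean zero and finite variance. By \eqref{eq:err} and \eqref{eq:exp}, $\widehat\tau_\cS-\tau_\cS=\PP_n(\varphi_\cS+\dot\phi_\cS)+o_p(n^{-1/2})$, and the central limit theorem applies. \qed

\subsection*{A.5 Proof of Lemma \ref{lem2}}

Lemma \ref{lem2} is a known consequence of the preservation theorems mentioned in the introduction, so a reader who grants those theorems may stop here. The direct proof uses two basic facts from \citet[Lemma 2.3.6 and Corollary 2.3.12]{vdvw1996}, neither of which concerns transformations of a class. Below, $\epsilon_i$ are independent uniform signs, independent of the data, and $E^*$ is outer expectation.
\begin{itemize}
\item[(F1)] \emph{Desymmetrization.} For a uniformly bounded class $\cD$ of measurable functions,
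\[
E^*\sup_{h\in\cD}\Big|\sum_{i=1}^n\epsilon_i\{h(O_i)-\PP h\}\Big|\le2n\,E^*\sup_{h\in\cD}|(\PP_n-\PP)h| .
\]
\item[(F2)] \emph{Equicontinuity in mean.} If $\cF$ is Donsker, $r_n\to0$, and $\cD_n=\{h\in\cF-\cF:\|h\|_2\le r_n\}$, then $E^*\sup_{h\in\cD_n}|(\PP_n-\PP)h|=o(n^{-1/2})$.
\end{itemize}

Since $K$ is bounded, we may take $\cF$ uniformly bounded. In case (a), let $\bar\eta$ be any one fixed realization of the fit, $\cD_n=\cF-\cF$, and $c_n=n$. In case (b), choose $r_n\to0$ with $P(\|\widehat\eta-\bar\eta\|_2>r_n)\to0$ and reset $\widehat\eta=\bar\eta$ on this event; take $\cD_n$ as in (F2) and $c_n=\sqrt n$. In both cases $\widehat\eta-\bar\eta$ always lies in $\cD_n$. By (F1),
\begin{align*}
\rho_n&:=E^*\sup_{h\in\cD_n}\Big|\sum_i\epsilon_ih(O_i)\Big|\\
&\le2n\,E^*\sup_{h\in\cD_n}|(\PP_n-\PP)h|+\sqrt n\sup_{h\in\cD_n}|\PP h|=o(c_n),
\end{align*}
using bounded convergence in case (a) and (F2) in case (b). Put $f_\eta=m_\eta-m_{\bar\eta}$ and $h_\eta=\eta-\bar\eta$. By Markov's inequality, and the law of large numbers for $m_{\bar\eta}$ in case (a), it suffices to prove
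\begin{equation}\label{eq:goal}
M:=n\,E|(\PP_n-\PP)f_{\widehat\eta}|\le4Lq\,\rho_n .
\end{equation}

\emph{Reduction to a finite maximum.} Draw $2n$ independent observations $O_i^+,O_i^-$. For $e\in\{+1,-1\}^n$, let $\eta_e$ be the fit from the sample $(O_i^{e_i})_{i\le n}$. Let $\cH$ consist of these $2^n$ fits and $\bar\eta$. The observations $O_i^{-e_i}$ are independent of the sample that produced $\eta_e$, so Jensen's inequality gives, for every $e$,
\[
M\le E\Big|\sum_ie_i\{f_{\eta_e}(O_i^+)-f_{\eta_e}(O_i^-)\}\Big|
\le2E\max_{\eta\in\cH}\Big|\sum_ie_if_\eta(O_i^+)\Big| .
\]
The second step uses that exchanging the two samples leaves $\cH$ unchanged. Now average over $e$. As $f_{\bar\eta}=0$, the largest absolute value is at most the maximum of the sums plus the maximum of their negatives. Hence
\begin{equation}\label{eq:sym}
M\le4E\max_{\eta\in\cH}\sum_i\epsilon_if_\eta(O_i^+).
\end{equation}

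\emph{Contraction.} Fix the $2n$ observations, and let $\xi_1,\ldots,\xi_n$ be new independent uniform vectors in $\{+1,-1\}^q$. For $u\in\mathbb R^q$ we have $u_j=E(\xi_{ij}\xi_i^\top u)$, so $|u|\le E|\xi_i^\top u|$. Thus, for any $b:\cH\to\mathbb R$, with $f_\eta$ and $h_\eta$ evaluated at $O_i^+$,
\begin{align*}
2E\max_\eta\{b(\eta)+\epsilon_if_\eta\}
&=\max_{\eta,\eta'}\{b(\eta)+b(\eta')+f_\eta-f_{\eta'}\}\\
&\le E\max_{\eta,\eta'}\{b(\eta)+b(\eta')+L|\xi_i^\top h_\eta-\xi_i^\top h_{\eta'}|\}\\
&=2E\max_\eta\{b(\eta)+L\xi_i^\top h_\eta\}.
\end{align*}
In the last step, symmetry in $(\eta,\eta')$ removes the absolute value, and $-\xi_i$ has the law of $\xi_i$. Apply this for $i=1,\ldots,n$ in turn, conditioning on the other signs and taking $b$ to be the sum of the other $n-1$ terms. Integrating over the observations and using \eqref{eq:sym},
\[
M\le4L\,E\max_{\eta\in\cH}\sum_i\xi_i^\top h_\eta(O_i^+)
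\le4L\sum_{j=1}^qE\max_{\eta\in\cH}\sum_i\xi_{ij}h_{\eta,j}(O_i^+)\le4Lq\,\rho_n,
\]
because every coordinate $h_{\eta,j}$ belongs to $\cD_n$. This is \eqref{eq:goal}. \qed

\begin{thebibliography}{}

\bibitem[Bell\'ego et~al., 2023]{bellego2023}
Bell\'ego, C., Benatia, D., and Dortet-Bernadet, V. (2023).
\newblock The chained difference-in-differences.
\newblock {\em arXiv:2301.01085}.

\bibitem[Caetano and Callaway, 2024]{caetano2024}
Caetano, C. and Callaway, B. (2024).
\newblock Difference-in-differences when parallel trends holds conditional on covariates.
\newblock {\em arXiv:2406.15288}.

\bibitem[Callaway and Sant'Anna, 2021]{callaway2021}
Callaway, B. and Sant'Anna, P.~H.~C. (2021).
\newblock Difference-in-differences with multiple time periods.
\newblock {\em Journal of Econometrics}, 225(2):200--230.

\bibitem[Deng and Kang, 2026]{deng2026}
Deng, Y. and Kang, L. (2026).
\newblock Doubly robust estimation of treatment effects in staggered difference-in-differences with time-varying covariates.
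\newblock {\em arXiv:2603.04080}.

\bibitem[Hirshberg and Wager, 2021]{hirshberg2021}
Hirshberg, D.~A. and Wager, S. (2021).
\newblock Augmented minimax linear estimation.
\newblock {\em The Annals of Statistics}, 49(6):3206--3227.

\bibitem[Kennedy, 2022]{kennedy2022}
Kennedy, E.~H. (2022).
\newblock Semiparametric doubly robust targeted double machine learning: A review.
\newblock {\em arXiv:2203.06469}.

\bibitem[Marcus and Sant'Anna, 2021]{marcus2021}
Marcus, M. and Sant'Anna, P.~H.~C. (2021).
\newblock The role of parallel trends in event study settings: An application to environmental economics.
\newblock {\em Journal of the Association of Environmental and Resource Economists}, 8(2):235--275.

\bibitem[Maurer, 2016]{maurer2016}
Maurer, A. (2016).
\newblock A vector-contraction inequality for Rademacher complexities.
\newblock {\em arXiv:1605.00251}.

\bibitem[Meir and Zhang, 2003]{meir2003}
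Meir, R. and Zhang, T. (2003).
\newblock Generalization error bounds for Bayesian mixture algorithms.
\newblock {\em Journal of Machine Learning Research}, 4:839--860.

\bibitem[Rotnitzky et~al., 2021]{rotnitzky2021}
Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021).
\newblock Characterization of parameters with a mixed bias property.
\newblock {\em Biometrika}, 108(1):231--238.

\bibitem[Sachs et~al., 2023]{sachs2023}
Sachs, S., van Erven, T., Hodgkinson, L., Khanna, R., and \c{S}im\c{s}ekli, U. (2023).
\newblock Generalization guarantees via algorithm-dependent Rademacher complexity.
\newblock {\em arXiv:2307.02501}.

\bibitem[Sant'Anna and Zhao, 2020]{santanna2020}
Sant'Anna, P.~H.~C. and Zhao, J. (2020).
\newblock Doubly robust difference-in-differences estimators.
\newblock {\em Journal of Econometrics}, 219(1):101--122.

\bibitem[Steinke and Zakynthinou, 2020]{steinke2020}
Steinke, T. and Zakynthinou, L. (2020).
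\newblock Reasoning about generalization via conditional mutual information.
\newblock In {\em Conference on Learning Theory}.

\bibitem[Syrgkanis, 2017]{syrgkanis2017}
Syrgkanis, V. (2017).
\newblock A sample complexity measure with applications to learning optimal auctions.
\newblock {\em arXiv:1704.02598}.

\bibitem[{van der Vaart} and Wellner, 1996]{vdvw1996}
{van der Vaart}, A.~W. and Wellner, J.~A. (1996).
\newblock {\em Weak Convergence and Empirical Processes}.
\newblock Springer.

\bibitem[{van der Vaart} and Wellner, 2000]{vdvw2000}
{van der Vaart}, A.~W. and Wellner, J.~A. (2000).
\newblock Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes.
\newblock In {\em High Dimensional Probability II}, pages 115--133. Birkh\"auser.

\end{thebibliography}
\end{document}
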